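\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sO}{\mathcal{O}}
\newcommand{\sP}{\mathcal{P}}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{On Compact CBF-Stabilizable Sets: A Short Proof\\
and a Correction of the Compatibility Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given for the theorem of Shaw Cortez and Dimarogonas on safe
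stabilization over the safe part $\sK$ of a Lyapunov sublevel set
$\{V\le\nu\}$. We keep their hypotheses and make explicit that $\sK$ is
compact. The control law is written as one quotient with a positive
denominator, and its continuity is the only regularity that the proof uses.
Every solution that starts in $\sK$ with $V<\nu$ stays in $\sK$ and tends to the
origin. For initial states with $V=\nu$ the original statement can fail, as a
planar example shows. When solutions are unique, we prove that it holds on all
of $\sK$ if and only if a tangency condition is met at certain corner points.
\end{abstract}

\section{Introduction}

A zeroing control barrier function (ZCBF) turns a state constraint into an
affine inequality on the input, which a quadratic program can impose on a
nominal stabilizing controller \cite{Ames2017,Xu2015}. The modified system is
safe, but it may have new equilibria, limit cycles and unbounded trajectories
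\cite{Mestres2025}. It is therefore useful to know from which states it still
converges.

Shaw Cortez and Dimarogonas \cite{SCD} address this with the nominal Lyapunov
function $V$. Their main result \cite[Thm.~2]{SCD} asserts invariance and
asymptotic stability on the safe part of any sublevel set that passes a sign
test. Such a sublevel set is called \emph{CBF-stabilizable}. Regions of
attraction have since been obtained for a penalty-based controller
\cite{Mestres2022} and for planar linear systems \cite{Kiss2026}, but we know of
no other proof of this theorem.

The proof in \cite{SCD} rests on local Lipschitz continuity of the control. This
is derived from Hager's sensitivity theorem \cite{Hager1979}, after a separate
analysis near the zeros of $L_gh$. Invariance is then argued by repeated use of
local uniqueness and Brezis's theorem \cite{Redheffer1972}, and convergence by
LaSalle's principle. Other work shortens parts of this route. If $\nabla h$ is
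locally Lipschitz, which \cite{SCD} does not assume, Lipschitz continuity
follows by gluing the two branches of the control
\cite[Thm.~8]{Xu2015}, \cite[Lem.~IV.1]{Alyaseen2023}. Invariance of the safe set
follows from scalar comparison \cite{Konda2021}.

This note makes two contributions, both for the case where the safe part of
$\{V\le\nu\}$ is compact. First, we show that for initial states with $V<\nu$
neither Lipschitz continuity nor uniqueness of solutions is needed. One formula,
with no branches to glue, shows that the control is continuous. The rest uses
only Peano's existence theory and the Arzel\`a--Ascoli theorem. Second, we treat
initial states with $V=\nu$. There the theorem is false as stated, even for
polynomial data. When solutions are unique, as they are taken to be in
\cite{SCD}, we find the exact condition under which it holds. Only this last
step uses Nagumo's theorem. No result of \cite{SCD} is used.

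Several ideas are borrowed. The sign computation for $\dot V$, and the
observation that the constraint is inactive near the origin, come from
\cite{SCD}. The points where the control may be singular were identified in
\cite{Alyaseen2023}. Our argument for $h\ge0$ is an elementary case of
\cite[Thms.~1 and~2]{Konda2021}, and our argument for convergence is the classical
time-shift proof of the invariance principle \cite{LaSalle1968}.

\textit{Notation}: We write $L_fh=\nabla h^Tf$, $L_gh=\nabla h^Tg$,
$\|v\|_A^2=v^TAv$ and $r^{\pm}=\max\{\pm r,0\}$. The argument $x$ is often
omitted. Solutions run forward in time and are maximal. A vector $v$ is
\emph{tangent} to a set $\sK$ at $p\in\sK$ if
$\liminf_{t\downarrow0}\dist(p+tv,\sK)/t=0$. In particular, if a curve starts at
$p$ with velocity $v$ and stays in $\sK$ for a short time, then $v$ is tangent.

\section{Background}

\subsection{Control Barrier Functions}

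Let $f:\R^n\to\R^n$ and $g:\R^n\to\R^{n\times m}$ be locally Lipschitz, and
consider
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad u\in\R^m .
\end{equation}
Let $h$ be continuously differentiable, and let the safe set $\sC=\{h\ge0\}$ lie
in an open set $\sE$. We follow the convention $\Int(\sC)=\{h>0\}$ of
\cite{Ames2017}, which the proofs in \cite{SCD} also use.

\begin{definition}[\cite{Ames2017}]
The function $h$ is a ZCBF on $\sE$ if there is a locally Lipschitz, strictly
increasing $\alpha:\R\to\R$ with $\alpha(0)=0$ such that
$\sup_u[L_fh+L_gh\,u+\alpha(h)]\ge0$ on $\sE$.
\end{definition}

Given a nominal control $k(x)$ and a locally Lipschitz, symmetric,
positive-definite matrix $G(x)$, the control studied in \cite{SCD} is
\begin{equation}\label{eq:qp}
\begin{split}
u^*(x)=\argmin_{u\in\R^m}\ &\tfrac12\|u-k(x)\|^2_{G(x)}\\
\text{s.t. }\ &L_fh(x)+L_gh(x)u\ge-\alpha(h(x)).
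\end{split}
\end{equation}

We need two classical facts about $\dot x=F(x)$, where $F$ is continuous on an
open set $\sO$ and $\sK\subset\sO$ is compact.

\emph{Peano's theorem and continuation} \cite[Ch.~II]{Hartman}: a solution
starts from each point of $\sO$, and a solution that never leaves $\sK$ is
defined for all $t\ge0$.

\emph{Nagumo's theorem} \cite{Nagumo1942}, \cite[Ch.~1]{Aubin}: if $F(p)$ is
tangent to $\sK$ at every $p\in\sK$, then from each point of $\sK$ some solution
stays in $\sK$ for all $t\ge0$.

\subsection{Problem Formulation}

The three assumptions and the definition below are those of \cite{SCD}.

\begin{assumption}\label{a:h}
The function $h$ is a ZCBF on $\sE$, and $0\in\Int(\sC)$.
\end{assumption}

\begin{assumption}\label{a:V}
The control $k$ is locally Lipschitz on an open set $\sD\ni0$, and the origin is
an asymptotically stable equilibrium of the nominal field $y:=f+gk$. A
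continuously differentiable, positive-definite $V:\sD\to\R$ satisfies
$\nabla V^Ty\le0$, and no solution of $\dot x=y(x)$ other than $x\equiv0$ stays
in $\{\nabla V^Ty=0\}$ for all $t\ge0$.
\end{assumption}

The last clause is LaSalle's condition \cite[Cor.~4.1]{Khalil}, and it is
automatic for a strict Lyapunov function. Fix $\nu>0$ and put
\[
\Gamma_\nu:=\{x\in\sD:V(x)\le\nu\},\qquad \sK:=\Gamma_\nu\cap\sC .
\]

\begin{assumption}\label{a:reg}
If $x\in\Gamma_\nu\cap\sE$ and $L_gh(x)=0$, then $x\in\Int(\sC)$ and
$\nabla h(x)=0$.
\end{assumption}

This covers both alternatives of \cite[Assumption~3]{SCD}, the first being that
no such $x$ exists. On $\sD\cap\sE$ define
\[
b:=g^T\nabla h,\quad z:=\nabla h^Ty+\alpha(h),\quad s:=\nabla V^TgG^{-1}b .
\]

\begin{definition}
The set $\Gamma_\nu$ is \textbf{CBF-stabilizable} if $s<0$ at every point of
$\sK$ where $z<0$.
\end{definition}

Under these hypotheses, \cite[Thm.~2]{SCD} asserts that the solution of
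\eqref{eq:sys}, \eqref{eq:qp} from any $x(0)\in\sK$ stays in $\sK$ for all
$t\ge0$, and that the origin is asymptotically stable. The continuation argument
there tacitly takes $\sK$ to be compact. Example~\ref{ex:compact} shows that this
cannot be omitted.

\begin{problem}
For compact $\sK$, determine when this assertion holds, and prove it together
with convergence to the origin.
\end{problem}

\section{Proposed Solution}

We first put the control in a form that shows its continuity, and then prove the
theorem.

\subsection{The Control Law as One Quotient}

The usual multiplier $z^-/\|b\|^2_{G^{-1}}$ is undefined where $b=0$. Adding
$z^+$ to the denominator does not change its values, since $z^+z^-=0$, and it
extends the formula to all points with $z>0$. We therefore set
\begin{equation}\label{eq:lambda}
\lambda:=\frac{z^-}{\|b\|^2_{G^{-1}}+z^+}
\end{equation}
on the open set $\sO\subset\sD\cap\sE$ where the denominator is positive.

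\begin{lemma}\label{lem:formula}
Under Assumptions \ref{a:h}--\ref{a:reg}, $\sK\subset\sO$ and
$u^*=k+\lambda G^{-1}b$ on $\sO$. Hence the closed-loop field
$F=y+\lambda gG^{-1}b$ is continuous on $\sO$.
\end{lemma}

\begin{proof}
At a point of $\sK$ with $b=0$, Assumption~\ref{a:reg} gives $z=\alpha(h)>0$.
Thus $\sK\subset\sO$. With $v=u-k$, the constraint in \eqref{eq:qp} reads
$b^Tv\ge-z$. The vector $w=\lambda G^{-1}b$ satisfies it, because $b^Tw=z^-$. For
any feasible $v$,
\[
\|v\|_G^2-\|w\|_G^2-\|v-w\|_G^2=2\lambda\,(b^Tv-z^-)\ge0,
\]
since $\lambda\ge0$, and $z^-=-z$ when $\lambda>0$. So $w$ is the unique
minimizer.
\end{proof}

\subsection{Safety and Stability}

Initial states with $V=\nu$ require a condition on the set of corner points
\[
\sP:=\{p\in\sK: V=\nu,\ h=0,\ \nabla V^Ty=\nabla h^Ty=0\}.
\]
The condition, which is void when $\sP$ is empty, is that
\begin{equation}\label{eq:T}
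y(p)\text{ is tangent to }\sK\text{ at every }p\in\sP. \tag{T}
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:h}--\ref{a:reg} hold, let $\Gamma_\nu$ be
\textbf{CBF-stabilizable}, and let $\sK$ be compact. Then the closed loop
\eqref{eq:sys}, \eqref{eq:qp} has the following properties.
\begin{enumerate}
\item From each $x(0)\in\sK$ with $V(x(0))<\nu$ a solution exists, and every such
solution stays in $\sK$ for all $t\ge0$.
\item The origin is asymptotically stable, and every solution that stays in $\sK$
converges to it.
\item Condition \eqref{eq:T} holds if and only if, from each $x(0)\in\sK$, some
solution stays in $\sK$ for all $t\ge0$.
\end{enumerate}
In particular, when solutions are unique, the conclusions of
\cite[Thm.~2]{SCD} hold on all of $\sK$ if and only if \eqref{eq:T} holds.
\end{theorem}

\begin{proof}
We follow solutions for as long as they lie in $\sO$, where they exist by Peano's
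theorem. By Lemma~\ref{lem:formula}, $\nabla V^TF=\nabla V^Ty+\lambda s$. On
$\sK$ the first term is nonpositive. The second is zero where $z\ge0$ and
negative where $z<0$. Thus, on $\sK$,
\begin{gather}
\nabla V^TF\le0,\label{eq:dec}\\
\nabla V^TF=0\ \Longrightarrow\ z\ge0,\ F=y,\ \nabla V^Ty=0.\label{eq:eq}
\end{gather}

1) A solution that starts in $\sC$ stays in $\sC$. Otherwise $h=0$ at some time
$t_0$ and $h<0$ on an interval $(t_0,t_1]$. This is impossible, because
$\dot h\ge-\alpha(h)>0$ on that interval. Now let $V(x(0))<\nu$. By
\eqref{eq:dec}, $V$ does not increase while it is at most $\nu$, so it never
reaches $\nu$. The solution thus stays in the compact set $\sK\subset\sO$, and is
defined for all $t\ge0$.

2) Since $z(0)=\alpha(h(0))>0$, we have $F=y$ near the origin, which is therefore
asymptotically stable. Let $x(t)$ stay in $\sK$. By \eqref{eq:dec}, $V(x(t))$ has
a limit $c$. The shifts $t\mapsto x(j+t)$, $j\in\mathbb N$, take values in $\sK$
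and share the Lipschitz constant $\max_{\sK}\|F\|$. By Arzel\`a--Ascoli, a
subsequence converges locally uniformly to some $\xi:[0,\infty)\to\sK$. Passing
to the limit in the integral equation gives $\dot\xi=F(\xi)$, and
$V(\xi)\equiv c$. By \eqref{eq:eq}, $\xi$ is a nominal solution in
$\{\nabla V^Ty=0\}$. Assumption~\ref{a:V} gives $\xi\equiv0$, so $c=0$. As $\sK$
is compact and $V$ vanishes only at the origin, $x(t)\to0$.

3) If a solution from $p\in\sP$ stays in $\sK$, its initial velocity $F(p)$ is
tangent, and $F(p)=y(p)$ because $z(p)=0$. Conversely, assume \eqref{eq:T}. By
Nagumo's theorem it suffices to show that $F(p)$ is tangent at each $p\in\sK$.

If $V(p)<\nu$ or $\nabla V^TF<0$ at $p$, then a closed-loop solution from $p$
stays in $\Gamma_\nu$ for a short time. It stays in $\sC$ as in 1), so $F(p)$ is
tangent. Otherwise $V(p)=\nu$, and \eqref{eq:eq} gives $z\ge0$, $F=y$ and
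$\nabla V^Ty=0$ at $p$. The nominal solution from $p$ then has initial velocity
$F(p)$ and stays in $\Gamma_\nu$. It also stays in $\sC$ for a short time if, at
$p$, either $h>0$, or $h=0$ and $\nabla h^Ty=z>0$. The only case left is
$p\in\sP$, where \eqref{eq:T} applies.
\end{proof}

The following remarks are not needed for the proof. They show how rarely the
level $V=\nu$ causes difficulty.

\begin{remark}\label{rem:tangent}
Condition \eqref{eq:T} can fail at $p\in\sP$ only if
$\nabla V(p)=\mu\nabla h(p)$ for some $\mu\ge0$. Indeed, $\nabla h(p)\ne0$ by
Assumption~\ref{a:reg}. If there is no such $\mu$, then
$d=\nabla h/\|\nabla h\|-\nabla V/\|\nabla V\|$ satisfies
$\nabla h^Td>0>\nabla V^Td$ at $p$. For each $\varepsilon>0$ it follows that
$p+t(y(p)+\varepsilon d)\in\sK$ for small $t>0$. Hence $y(p)$ is tangent.
\end{remark}

\begin{remark}
If $\nabla h$ is locally Lipschitz, then so is $F$ by \eqref{eq:lambda}, and
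solutions in $\sO$ are unique. Without uniqueness, part 3) speaks of one solution
from each state, not of all. However, the argument of 1) applies to every
solution from every point of $\sK$ whenever \eqref{eq:dec} holds on $\sN\cap\sC$
for an open set $\sN$ with $\sK\subset\sN\subset\sO$. In that case $V$ cannot
increase just after a time at which it equals $\nu$. Such a set exists if
$\Gamma_{\nu'}$ is CBF-stabilizable for some $\nu'>\nu$: take
$\sN=\{x\in\sO:V<\nu'\}$. It also exists if $V$ is a strict Lyapunov function:
take $\sN=\{x\in\sO:V<\nu\text{ or }\nabla V^TF<0\}$. In both cases the original
conclusions follow for compact $\sK$ without uniqueness or Nagumo's theorem.
\end{remark}

\section{Examples}

We now show that neither \eqref{eq:T} nor compactness can be dropped. In both
examples $n=2$, $m=1$, $g=(1,0)^T$, $k=0$, $G=1$, $\alpha(r)=3r$ and $\sD=\R^2$.

\begin{example}[Failure at $V=\nu$]\label{ex:corner}
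Take the damped oscillator $f=(x_2,\,-x_1-x_2)^T$ with
\[
V=x_1^2+x_2^2,\qquad \nu=1,\qquad h=(2x_1-1)(x_1-1).
\]
Here $\nabla V^Ty=-2x_2^2$, and Assumption~\ref{a:V} holds. The safe set is
$\{x_1\le\frac12\}\cup\{x_1\ge1\}$. On $\sE=\{x_1\ne\frac34\}$ we have
$L_gh=4x_1-3\ne0$, so Assumptions \ref{a:h} and \ref{a:reg} hold. The compact set
$\sK$ consists of the part of the unit disc with $x_1\le\frac12$, together with
the point $p=(1,0)$.

The set $\Gamma_1$ is CBF-stabilizable. For $0<x_1\le\frac12$ we have
$s=2x_1(4x_1-3)<0$. At points of the disc with $x_1\le0$,
\[
z=(4x_1-3)x_2+3h\ge-(4|x_1|+3)+3(1+3|x_1|)\ge0 .
\]
Finally, $z(p)=0$. Thus all hypotheses of \cite[Thm.~2]{SCD} hold.

On the ray $x_1=1$, $x_2\le0$ we have $z=x_2$ and $u^*=-x_2$. The unique solution
from $p$ is therefore
\[
x(t)=(1,\ e^{-t}-1).
\]
It leaves $\sK$ at once and tends to $(1,-1)$. In agreement with
Remark~\ref{rem:tangent}, $\nabla V(p)=2\nabla h(p)$. The step of \cite{SCD} that
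fails is the inference that $\dot V\le0$ on $\sK$ prevents an exit through
$\{V=\nu\}$.
\end{example}

\begin{example}[Failure without compactness]\label{ex:compact}
We combine a textbook system with finite escape time and a textbook function with
unbounded sublevel sets (cf.\ \cite{Khalil}):
\[
f=(-x_1+x_1^2x_2,\ -x_2)^T,\qquad V=\frac{x_1^2}{1+x_1^2}+x_2^2 .
\]
Let $h\equiv1$, $\sE=\R^2$ and $\nu=2$, so that $z\equiv3$ and $u^*\equiv0$. With
$a=x_1/(1+x_1^2)$ and $\theta=x_1a\in[0,1)$,
\[
\nabla V^Ty=-2a^2+2\theta ax_2-2x_2^2\le-a^2-x_2^2 .
\]
All hypotheses of Theorem~\ref{thm:main} other than compactness hold, and
$V(3,1)=1.9<\nu$. Along the solution from $(3,1)$, the product $r=x_1x_2$
satisfies $\dot r=r^2-2r$ with $r(0)=3$. This solution escapes in finite time.
\end{example}

\section{Conclusion}

Suppose the safe part of a CBF-stabilizable set is compact. Below the level
$V=\nu$, the compatibility theorem of \cite{SCD} then follows from two facts: the
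control is continuous, and $V$ strictly decreases wherever the control differs
from the nominal one. On the level $V=\nu$ the theorem can fail. For unique
solutions it holds there exactly when the nominal field is tangent to
$\Gamma_\nu\cap\sC$ at the corner points $\sP$.

\end{document}
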